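# HOW MUCH SURVIVES NEIGHBORHOOD AVERAGING? MINIMAX DOWNSTREAM ERROR UNDER NEIGHBORHOOD CORRELATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of graph contrastive learning assumes that a fraction $\rho$ of each node's $K$ neighbors share a fraction $\alpha$ of its active sparse features. It states that the downstream loss decays exponentially in $\sqrt{\alpha\rho^2(K+1)}$. We ask what this assumption can guarantee for predictors that see node features only through their neighborhood means. We work with equally sparse codes that do not cancel, random linear labels, low noise, fixed $K$ and growing sparsity. On undirected graphs with $\rho<1/2$, the minimax classification error tends to

$$\frac1\pi\arccos\frac{1-\alpha+\alpha\sqrt{\rho K+1}}{\sqrt{K+1}}\quad\text{with one layer,}\qquad \frac1\pi\arccos\sqrt{\frac{1+\alpha\rho K}{K+1}}\quad\text{at every greater depth.}$$

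Both errors increase with $K$, so no training procedure can guarantee the stated decay. We give explicit encoders that attain them. On directed graphs with $\rho<1/2$, no depth improves on one layer. For larger $\rho$, a convex program gives the exact one-layer error. We also determine the error at greater depth on undirected graphs, exactly in part of that range and within a factor $\pi$ in the rest.

## 1 INTRODUCTION

Many encoders used in graph contrastive learning (GCL) begin by averaging each node's features with those of its neighbors. This step reinforces shared features. It also obscures which features came from the node itself, although those are the ones that determine its label.

Anonymous (2027) studies the first effect in the sparse coding framework of Wen & Li (2021). Its central assumption is local and deterministic: at every node, a fraction $\rho$ of the $K$ neighbors contain a fraction $\alpha$ of that node's task-relevant features. Its Theorem 3.2 states that a linear classifier on a trained one-layer encoder has vanishing loss, at a rate governed by $\alpha\rho^2(K+1)$. The same score is then used to select graph views.

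The assumption is attractive because it requires no random graph model. It also permits many different arrangements of shared features, and a guarantee has to cover all of them. This raises the following question:

*What is the best downstream guarantee that neighborhood correlation supports after averaging, and which encoders attain it?*

### 1.1 Major Contributions

We study equally sparse codes without sign cancellation, with labels given by a random $\pm1$ linear functional. Unless stated otherwise, the noise is low, $K$ is fixed and the sparsity grows.

**The exact one-layer error.** For all admissible $(\alpha,\rho,K)$, we express the minimax error through a convex program. For $\rho<1/2$ it has a closed form, and a signed square root is an optimal nonlinearity. The lower bound allows any function of the neighborhood mean. It contradicts the vanishing loss stated by Anonymous (2027).

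**Two layers match every depth.** On undirected graphs with $\alpha\rho K\le\lfloor (K-1)/2\rfloor$ or $\rho=1$, an explicit two-layer encoder is minimax optimal. Arbitrary computation on the whole graph and all its neighborhood means does no better. For $\alpha<1$ and $\rho<1/2$, the second layer gives a strict improvement.

**The gain from depth can vanish on directed graphs.** For $\rho<1/2$ and unrestricted in-degrees, the minimax error at every depth equals the one-layer error.

### 1.2 Other related work

**Limits of message passing.** Baranwal et al. (2023) and Baranwal (2026) study optimal local classifiers and the value of depth in sparse block models. Vinas & Amini (2024) show that depth does not change the separation rate of polynomial GNNs in a block model. Rubin et al. (2025) bound a linearized signal-to-noise ratio by higher-order homophily.

The closest lower bound is due to Laha et al. (2026). They prove a regression error floor at every fixed depth for Lipschitz mean-aggregation networks on contaminated random geometric graphs. Our bounds need no Lipschitz condition, and our exact values are attained uniformly over the graphs allowed by a deterministic assumption. We know of no earlier exact minimax error for this problem.

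**Information lost by aggregation.** The harm of mixing a node with its neighbors is well known and motivates the architecture of Zhu et al. (2020). Usami et al. (2026) show that even invertible aggregation can increase the required readout width. Our lower bounds hold at every width.

**Normalization.** The components of our encoders are familiar. Signed square roots are used in image classification (Perronnin et al., 2010), row normalization in GraphSAGE (Hamilton et al., 2017), and combinations of layers in jumping knowledge networks (Xu et al., 2018). Our contribution is their optimality in this problem.

## 2 Problem Formulation: Prediction after Averaging

**Graph.** Let $\mathcal G$ be a finite simple graph in which every node has $K$ neighbors. In a directed graph these are out-neighbors, and in-degrees are unrestricted. Write $\mathcal N[v]$ for $v$ together with its neighbors. Given node features $x_v$, mean aggregation produces

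$$\bar x_v=(Px)_v=\frac1{K+1}\sum_{w\in\mathcal N[v]}x_w .$$

The matrix $P$ is symmetric when $\mathcal G$ is undirected.

**Predictors.** The class $\mathcal F_L$ consists of all randomized functions of the radius-$(L-1)$ neighborhood of $v$, rooted at $v$ and decorated with the vectors $\bar x_w$. Thus $\mathcal F_1$ sees only $\bar x_v$. The class $\mathcal F_\infty$ sees the whole rooted, decorated graph. Node identifiers and labels are not inputs.

The class $\mathcal F_L$ contains every $L$-layer network that begins with mean aggregation and has no skip connection to the raw features. In particular, $\mathcal F_1$ contains the encoder analyzed by Anonymous (2027), whose neurons compute $\operatorname{soft}_b(\langle w,\bar x_v\rangle)$ with

$$\operatorname{soft}_b(t)=\mathrm{ReLU}(t-b)-\mathrm{ReLU}(-t-b).$$

**Downstream task.** Each node has a latent code $z_v$ and a label $y_v=\operatorname{sign}\langle u,z_v\rangle$, where $u\in\{\pm1\}^d$ and $\operatorname{sign}(0)=1$. The error of a predictor is its probability of misclassifying a uniformly random node, with freshly drawn noise.

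## 3 Minimax Analysis of Downstream Performance

### 3.1 Main Theoretical Insights

Let $C=\rho K$ be the number of correlated neighbors, and define

$$\kappa_1=\frac{1-\alpha+\alpha\sqrt{C+1}}{\sqrt{K+1}},\qquad \kappa_2=\sqrt{\frac{1+\alpha C}{K+1}},\qquad \psi(R)=\frac1\pi\arccos\sqrt R .$$

The picture is simplest for $\rho<1/2$.

**(I1) Larger neighborhoods weaken the guarantee.** At fixed $(\alpha,\rho)$, the cosines $\kappa_1$ and $\kappa_2$ decrease with $K$. Their limits are $\alpha\sqrt\rho$ and $\sqrt{\alpha\rho}$.

**(I2) The value of depth is a Jensen gap.** A feature shared with all $C$ correlated neighbors has averaged amplitude $(C+1)/(K+1)$. A private feature has amplitude $1/(K+1)$. Let $T$ take these values with probabilities $\alpha$ and $1-\alpha$. Then $\kappa_1=\mathbb E\sqrt T$ and $\kappa_2=\sqrt{\mathbb ET}$.

**(I3) The second layer uses symmetry.** A neighborhood mean of small norm must point toward the node's own code. A mean of large norm must point, on average, toward the codes in that neighborhood. On an undirected graph, the second layer returns it to the nodes that own those codes.

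### 3.2 Data Model

**Sparse coding.** Anonymous (2027) takes $x_v=M^1z_v+M^2z'_v+\xi_v$, where $[M^1\mid M^2]$ has orthonormal columns and the noise vectors are independent and Gaussian. Our encoders use only the projection onto $M^1$, and our hard instances have $z'_v=0$. We therefore work in dictionary coordinates:

$$x_v=z_v+\xi_v,\qquad z_v\in\{-1,0,1\}^d,\qquad \xi_v\sim\mathcal N(0,\sigma^2I_d).$$

**Neighborhood correlation.** Fix integers $1\le C\le K$ and a rational $\alpha\in(0,1]$. Write $S_v=\operatorname{supp}(z_v)$. An *instance* is a graph with codes that satisfy the following conditions.

**Assumption 3.1.** *At every node $v$:*

1. *$|S_v|=s$.*
2. *At least $C$ neighbors $w$ satisfy $|S_v\cap S_w|\ge\alpha s$.*
3. *No two codes in $\mathcal N[v]$ have opposite signs in the same coordinate.*

Condition 2 is the overlap assumption of Anonymous (2027). Conditions 1 and 3 are ours. They are used in the upper bounds and only strengthen the lower bounds.

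**Minimax error.** For $1\le L\le\infty$ and uniform $u\in\{\pm1\}^d$, define

$$\mathcal E_L=\sup_{\text{undirected instances}}\ \mathbb E_u\ \inf_{F\in\mathcal F_L}\Pr[F(v)\ne y_v].$$

Define $\vec{\mathcal E}_L$ in the same way over directed instances. The predictor may be chosen with knowledge of both the instance and $u$. Limits are taken as

$$d\to\infty,\qquad s\to\infty,\qquad (K+1)s\le d,\qquad \sigma^2\log d\to0 .$$

This includes the scaling $s=\Theta(\log\log d)$ and $\sigma^2=O(\sqrt{\log d}/d)$ of Anonymous (2027).

### 3.3 Formal Theoretical Results

A *profile* is a nonnegative vector $(p_k,q_k)_{k=1}^{K+1}$ with $q_{K+1}=0$ such that

$$\sum_kp_k=1,\qquad \sum_kk(p_k+q_k)=K+1,\tag{1}$$

$$\sum_kp_k\min(k-1,C)\ge\alpha C,\qquad \sum_kq_k(k-K+C)_+\le(1-\alpha)C.\tag{2}$$

Here $sp_k$ counts the node's own features that occur $k$ times in $\mathcal N[v]$, and $sq_k$ counts the other features that occur $k$ times. With $0/0=0$, put

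$$R(p,q)=\sum_k\frac{p_k^2}{p_k+q_k},\qquad R_1=\min_{\text{profiles}}R(p,q).$$

**Theorem 3.1 (One layer).** *In the setting of Section 3.2,*

$$\lim\mathcal E_1=\lim\vec{\mathcal E}_1=\psi(R_1).$$

*A linear classifier on $2(K+1)d$ symmetrized ReLU neurons attains this value. Moreover, $R_1\ge\kappa_1^2$, with equality if $\rho<1/2$.*

**Theorem 3.2 (Every depth on undirected graphs).** *In the same setting, $\limsup\mathcal E_2\le\psi(\kappa_2^2)$.*

*(a) If $\alpha C\le\lfloor(K-1)/2\rfloor$ or $\rho=1$, then*

$$\lim\mathcal E_L=\psi(\kappa_2^2)\qquad\text{for every }2\le L\le\infty .$$

*(b) Otherwise, let $\nu=(1-\alpha)C/(2C+1-K)$. Then*

$$\frac1\pi\sqrt{\nu/2}\ \le\ \liminf\mathcal E_\infty\ \le\ \lim\mathcal E_1\ \le\ \sqrt{\nu/2}.$$

Case (a) includes every $\rho<1/2$. For such $\rho$ and $\alpha<1$, strict concavity of the square root gives $\kappa_1<\kappa_2$. Exactly two layers are then needed to reach the optimum.

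**Theorem 3.3 (Every depth on directed graphs).** *In the same setting, if $\rho<1/2$, then*

$$\lim\vec{\mathcal E}_L=\psi(\kappa_1^2)\qquad\text{for every }1\le L\le\infty .$$

The lower bounds in all three theorems hold for each fixed $u\in\{\pm1\}^d$.

**Remark 1 (Comparison with the exponential guarantee).** Read as the vanishing bound it is presented to be, Theorem 3.2 of Anonymous (2027) bounds the logistic loss by

$$\exp\Big(-c\sqrt{\alpha\rho^2(K+1)\log\log d}\Big)$$

for some $c>0$. Every mistake costs at least $\log2$ in logistic loss. For $\rho<1/2$, Theorem 3.1 therefore forces a worst-case loss of at least $(\log 2)\,\psi(\kappa_1^2)-o(1)$, whatever the trained weights. The stated guarantee does not follow from the overlap assumption.

That paper also requires two disjoint views, which our one-layer instances supply. Listing each generator in Lemma C.2 twice gives two views, each a union of copies of the hard instance. If the encoder runs on the union of the views, use the instance for $(2K,2C)$ and divide both the correlated and the remaining generators equally.

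In these instances, a random node has a uniformly random $s$-sparse sign vector as its code. A disjoint union over $s$ with binomial weights gives independent coordinates, using constant-code cliques for atypical $s$.

**Remark 2 (Proof techniques and novelty).** The main step shows that (1)–(2) describe exactly which local configurations can occur, up to divisibility. Every rational profile can be realized at every node of an undirected graph. For arbitrary depth we need more: instances in which all nodes of a component have the same noiseless mean. This costs exactly the gap in (I2) on undirected graphs with $\rho<1/2$, and it costs nothing on directed ones. The hard graphs are at least exponentially large in $d$.

At low noise, a node's raw features reveal its code. The theorems above thus measure the cost of averaging first. The next result concerns other aggregators, and a noise level at which raw features no longer help.

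**Proposition 3.4 (Beyond mean aggregation).** *There are undirected instances on which accuracy, averaged over $u$, is at most $\frac12+\kappa_2/\sqrt2+o(1)$ in each of the following cases.*

*(a) The network has any depth, and each layer applies a shared permutation-invariant function to the representations in $\mathcal N[v]$.*

*(b) The predictor sees the whole rooted graph with its raw features, without identifiers. Here the limits are changed: $\alpha,\rho$ are fixed, $K\to\infty$, $s=o(\sigma^2)$ and $\sigma^2\log d=o(K)$.*

*In both regimes, the encoder (3) below has accuracy at least $\frac12+\kappa_2/\pi-o(1)$ on every undirected instance.*

## 4 Theory-Guided Encoders

Both encoders predict $\operatorname{sign}\langle u,f(v)\rangle$. They use the dictionary $M^1$, but $f$ depends on neither the instance nor $u$. We do not claim that contrastive training finds them.

**Square-root encoder.** Round each coordinate of $\bar x_v$ to the nearest multiple of $1/(K+1)$, and apply $t\mapsto\operatorname{sign}(t)\sqrt{|t|}$. This attains Theorem 3.1 for $\rho<1/2$. For larger $\rho$, a dual solution of the convex program replaces the square root.

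**Normalized two-layer encoder.** With $\delta=2\sigma\sqrt{\log d/(K+1)}$, set

$$h_v=\frac{\operatorname{soft}_\delta(\bar x_v)}{\|\operatorname{soft}_\delta(\bar x_v)\|_2},\qquad f(v)=\frac{h_v+(Ph)_v}2,\tag{3}$$

where $0/0=0$. This attains Theorem 3.2(a) without knowing $\alpha$ or $\rho$.

## 5 Numerical Illustration

Table 1 evaluates the limiting formulas. No training is involved.

**Table 1:** Minimax errors on undirected graphs.

| $\alpha$ | $\rho$ | $K$ | Score $\alpha\rho^2(K+1)$ | One layer | Two or more layers |
|---|---|---|---|---|---|
| 0.5 | 0.4 | 5 | 0.48 | 0.312 | 0.304 |
| 0.5 | 0.4 | 20 | 1.68 | 0.356 | 0.338 |
| 0.5 | 0.4 | $\to\infty$ | $\to\infty$ | 0.398 | 0.352 |
| 1 | 0.3 | 20 | 1.89 | 0.304 | 0.304 |
| 0.5 | 0.45 | 20 | 2.13 | 0.350 | 0.329 |

In the first three rows, the view-selection score grows while the best guarantee worsens. The last two rows show that it can also prefer the weaker guarantee at fixed $K$. This does not rule out its usefulness on particular datasets.

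## 6 Conclusion

In the low-noise model of Section 3.2, neighborhood correlation with $\rho<1/2$ leaves a constant error after averaging. We found this constant at every depth, on both directed and undirected graphs, together with encoders that attain it. The exact value at greater depth remains open in the range of Theorem 3.2(b), and on directed graphs with $\rho\ge1/2$.

## OVERVIEW OF THE APPENDIX

Section A fixes notation and states the classical facts we use. Section B outlines the argument, and Section C develops the tools for hard instances. Sections D–G prove the four results in order.

## A PRELIMINARIES AND NOTATIONS

Write $m_v=(Pz)_v$ for the noiseless mean and $\bar\xi_v=(P\xi)_v$. Norms are Euclidean unless indicated, and $\Phi$ is the standard normal distribution function. By condition 3, $(K+1)|m_{v,j}|$ is the number of supports in $\mathcal N[v]$ that contain $j$. In particular, $\|m_v\|_1=s$.

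We use the Lindeberg central limit theorem and three other classical facts.

**(F1)** For a continuous function on a product of compact convex sets, concave in the maximizing variable and convex in the minimizing variable, max-min equals min-max (Sion, 1958).

**(F2)** A hypergeometric variable has the law of a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). By the Berry–Esseen theorem, a sum of independent hypergeometric variables with total variance $V$ therefore has a standardized distribution function within $O(V^{-1/2})$ of $\Phi$.

**(F3)** Two jointly Gaussian standard variables with correlation $c$ have different signs with probability $\arccos(c)/\pi$. This is Sheppard's formula.

**Lemma A.1 (Angles determine error).** *For unit vectors $a,b$ and uniform $u\in\{\pm1\}^d$,*

$$\Pr[\operatorname{sign}\langle u,a\rangle\ne\operatorname{sign}\langle u,b\rangle]=\frac1\pi\arccos\langle a,b\rangle+o(1),$$

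*uniformly as $\max(\|a\|_\infty,\|b\|_\infty)\to0$.*

*Proof.* Any sequence of such pairs has a subsequence on which $\langle a,b\rangle$ converges. Apply Lindeberg's theorem to every linear combination of the two inner products. The pair converges to a Gaussian pair with standard marginals and the limiting correlation. This limit gives no mass to the axes, so (F3) applies. ∎

## B Proof Sketch

**Upper bounds.** By Lemma A.1, it suffices to produce a vector at a small angle from $z_v$. For one layer, duality gives a single nonlinearity that works for all profiles. For two layers, symmetry of $P$ gives correlations $\kappa_2^2/r$ and $r$, where $r=\|m_v\|/\sqrt s$. Their average is at least $\kappa_2$.

**Lower bounds.** We build one neighborhood with prescribed feature counts and close it into a graph. We then take copies under all signed coordinate permutations. Coordinates with equal counts become indistinguishable, and a conditional central limit theorem gives the remaining error.

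## C Construction of Hard Instances

The first lemma is a cyclic filling of the kind used for binary matrices with prescribed margins. The second is a Cayley graph construction.

**Lemma C.1 (Building a neighborhood).** *Let $c_j\in\{0,\dots,K\}$ satisfy $\sum_jc_j=Kt$ for an integer $t$. For $S\subseteq[d]$, put*

$$B=\min\Big\{\sum_{j\in S}\min(c_j,C),\ \ Ct-\sum_{j\notin S}(c_j-K+C)_+\Big\}.$$

*There are $t$-element sets $S_1,\dots,S_K$ such that each $j$ lies in exactly $c_j$ of them, and $|S_i\cap S|\ge\lfloor B/C\rfloor$ for all $i\le C$.*

*Proof.* The interval $[(c_j-K+C)_+,\min(c_j,C)]$ has integer endpoints and contains $c_jC/K$. These last numbers sum to $Ct$.

Start with each $a_j$ at its left endpoint. Raise coordinates by unit steps within their intervals, treating $S$ first, until $\sum_ja_j=Ct$. Either every coordinate in $S$ reaches its right endpoint, or no coordinate outside $S$ moves. In both cases $\sum_{j\in S}a_j\ge B$.

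List each $j$ consecutively $a_j$ times, beginning with $S$. Deal this list cyclically to $S_1,\dots,S_C$. Since $a_j\le C$, no set receives a coordinate twice. Each receives $t$ coordinates, at least $\lfloor B/C\rfloor$ of them from $S$. Deal the remaining $c_j-a_j\le K-C$ copies of each $j$ to the other sets in the same way. ∎

**Lemma C.2 (Closing a neighborhood into a graph).** *Let $S_0,\dots,S_K\subseteq[d]$ have equal size. There is a $K$-regular undirected graph with $0/1$ codes such that, at each node, the node and its neighbors have supports $\gamma S_0$ and $\gamma S_1,\dots,\gamma S_K$ for some permutation $\gamma$.*

*Suppose also that each block of a partition of $[d]$ meets all the $S_i$ in equally many points. Then every $\gamma$ can be chosen to preserve each block.*

*Proof.* Let $\tau_i$ be an involution that exchanges $S_0\setminus S_i$ with $S_i\setminus S_0$ and fixes all other points. In the second case, pair points within blocks. Let $\Gamma$ be the group generated by the $\tau_i$.

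Take nodes $(\gamma,b)\in\Gamma\times\{0,1\}^K$, with support $\gamma S_0$. For each $i$, join $(\gamma,b)$ to $(\gamma\tau_i,b')$, where $b'$ differs from $b$ only in position $i$. These are $K$ disjoint perfect matchings. The $i$th neighbor has support $\gamma\tau_iS_0=\gamma S_i$. ∎

The *symmetrization* of an instance is the disjoint union of its copies with codes $\omega z_v$, one for each signed permutation matrix $\omega$. It is again an instance.

**Lemma C.3 (Hiding a code).** *Consider a sequence of instances with $0/1$ codes, each with a chosen node $v$. Suppose that a bounded number of disjoint nonempty sets $U_i$ cover $S_v$, and that*

$$\frac1s\sum_i\frac{|S_v\cap U_i|^2}{|U_i|}\longrightarrow R>0.$$

*For every $u\in\{\pm1\}^d$, the average error over the copies of $v$ in the symmetrization is at least $\psi(R)-o(1)$ in each of these cases:*

*(a) The predictor is in $\mathcal F_1$, and $m_v$ is constant on each $U_i$.*

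*(b) The predictor is in $\mathcal F_\infty$, and every $m_w$ is constant on each $U_i$.*

*Proof.* We may assume $R<1$. Let $\beta$ permute each $U_i$ uniformly and independently, and fix all other coordinates.

The predictions at $(\omega,v)$ and $(\omega\beta,v)$ have the same law. In case (a), their inputs have the same law. In case (b), exchanging the two copies is a graph automorphism. It preserves all noiseless means and the joint law of the aggregated noise.

For uniform $\omega$, the vector $\varepsilon=\omega^\top u$ is uniform on $\{\pm1\}^d$. The label at $(\omega\beta,v)$ is the sign of $Y=\langle\varepsilon,\beta z_v\rangle$. The average error is therefore at least

$$\mathbb E\min\{\Pr(Y\ge0\mid\varepsilon),\ \Pr(Y<0\mid\varepsilon)\}.\tag{4}$$

Put $n_i=|U_i|$, $s_i=|S_v\cap U_i|$, $g_i=s_i/n_i$ and $T_i=\sum_{j\in U_i}\varepsilon_j$. Given $\varepsilon$, the variable $(Y+s)/2$ is a sum of independent hypergeometric variables. The conditional mean of $Y$ is $\mu=\sum_ig_iT_i$. Its conditional variance is $V=\sum_iV_i$, where $V_i=0$ if $n_i=1$ and otherwise

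$$V_i=s_i\frac{n_i-s_i}{n_i-1}\Big(1-\frac{T_i^2}{n_i^2}\Big)=s_i(1-g_i)+\frac{s_i(1-g_i)}{n_i-1}\Big(1-\frac{T_i^2}{n_i}\Big).$$

Since $\mathbb ET_i^2=n_i$, the last term has expected absolute value at most $2$. Hence $V/s\to1-R$ in probability. By (F2), the minimum in (4) equals $\Phi(-|\mu|/\sqrt V)+o(1)$ in probability.

The variable $\mu$ is a sum of independent signs with coefficients at most $1$. Its variance is $\sum_is_i^2/n_i=(R+o(1))s$. Thus $\mu/\sqrt s$ converges to $\sqrt R\,G$, with $G$ standard normal, and (4) tends to

$$\mathbb E\,\Phi\Big(-|G|\sqrt{R/(1-R)}\Big).$$

This is the probability that $G$ and $\sqrt R\,G+\sqrt{1-R}\,G'$ have different signs, for an independent standard normal $G'$. By (F3), it equals $\psi(R)$. ∎

**Divisibility.** The constructions below assume that a fixed integer $Q$ divides $s$. For other $s$, construct the instance at $s'=Q\lfloor s/Q\rfloor$. Before symmetrizing, give every node the same $s-s'$ additional coordinates. The required overlaps become at least $\alpha s'+s-s'\ge\alpha s$. The new coordinates form one more set $U_i$ and do not change $R$. Every construction uses at most $(K+1)s\le d$ coordinates.

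## D One Layer: Proof of Theorem 3.1

**Every node has a profile.** Fix a node $v$ in a directed or undirected instance. Let $N_j=(K+1)|m_{v,j}|$. Let $sp_k$ and $sq_k$ count the coordinates with $N_j=k$ inside and outside $S_v$, respectively. Then (1) holds and $q_{K+1}=0$.

Choose exactly $C$ correlated neighbors, and let $a_j$ be the number of them that contain $j$. Then

$$\sum_{j\in S_v}a_j\ge\alpha Cs,\qquad \sum_{j\notin S_v}a_j\le(1-\alpha)Cs.$$

On $S_v$ we have $a_j\le\min(N_j-1,C)$. Outside $S_v$ we have $a_j\ge(N_j-K+C)_+$. This proves (2).

**The closed form.** Concavity and monotonicity of the square root give, for $k\ge1$,

$$\sqrt k\ge1+\frac{\sqrt{C+1}-1}{C}\min(k-1,C).$$

Every profile therefore satisfies

$$\sum_kp_k\sqrt{k/(K+1)}\ge\kappa_1.\tag{5}$$

By Cauchy–Schwarz and (1), the square of the left side is at most $R(p,q)$. Hence $R_1\ge\kappa_1^2>0$.

Suppose $2C<K$. Take $p_1=1-\alpha$, $p_{C+1}=\alpha$ and all other $p_k=0$. Define $q$ by

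$$p_k+q_k=\frac{p_k}{\kappa_1}\sqrt{\frac{K+1}k}.\tag{6}$$

Since $\kappa_1\le1$, we have $q_k\ge0$. Substitution verifies (1) and the first inequality in (2). The second holds because $k\le C+1\le K-C$ on the support. This profile has $R(p,q)=\kappa_1^2$.

**Upper bound.** For $\phi\in[0,1]^{K+1}$, define

$$J(\phi;p,q)=\sum_k\big(2p_k\phi_k-(p_k+q_k)\phi_k^2\big).$$

Its maximum over $\phi$ is $R(p,q)$. It is concave in $\phi$ and linear on the compact polytope of profiles. By (F1), some $\phi$ satisfies $J(\phi;p,q)\ge R_1$ for every profile.

Set $\phi_0=0$ and $g_j=\operatorname{sign}(m_{v,j})\phi_{N_j}$. Condition 3 gives $2\langle z_v,g\rangle-\|g\|^2=sJ$. Hence

$$\langle z_v,g\rangle\ge\frac{R_1s+\|g\|^2}2\ge\sqrt{R_1s}\,\|g\|.$$

The cosine between $z_v$ and $g$ is thus at least $\sqrt{R_1}$. The first inequality also gives $\|g\|\ge R_1\sqrt s/2$, while $\|g\|_\infty\le1$. By Lemma A.1, the predictor $\operatorname{sign}\langle u,g\rangle$ has error at most $\psi(R_1)+o(1)$.

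For $\phi_k=\sqrt{k/(K+1)}$ we have $\|g\|^2=s$, so (5) gives cosine at least $\kappa_1$. This proves the claim about the square-root encoder without noise.

To implement $\phi$, take an odd continuous piecewise linear function that equals $\phi_k$ within distance $1/(3K+3)$ of $k/(K+1)$, for $0\le k\le K+1$. It needs $2(K+1)$ positive knots, so it is a linear combination of that many functions $\operatorname{soft}_b$. Applied coordinatewise to $\bar x_v$, it returns $g$ unless $\|\bar\xi_v\|_\infty>1/(3K+3)$. The same is true of rounding. The exceptional event has probability at most

$$2d\exp\Big(-\frac1{18(K+1)\sigma^2}\Big)=o(1).$$

**Lower bound.** Fix a rational profile. Choose disjoint sets $U_k$ of size $(p_k+q_k)s$, and a set $S_0$ with $p_ks$ points in each $U_k$. Put $c_j=k-\mathbf 1_{S_0}(j)$ on $U_k$, and $c_j=0$ elsewhere.

Then $0\le c_j\le K$ and $\sum_jc_j=Ks$. By (2), Lemma C.1 applies with $t=s$ and $B\ge\alpha Cs$. Lemma C.2 produces an undirected instance with this profile at every node. By Lemma C.3(a), its symmetrization forces error at least $\psi(R(p,q))-o(1)$.

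The profiles form a rational polytope, so rational profiles are dense in it. Since $R$ is continuous, $\liminf\mathcal E_1\ge\psi(R_1)$. Finally, $\mathcal E_1\le\vec{\mathcal E}_1$. ∎

## E Undirected Graphs: Proof of Theorem 3.2

### E.1 The two-layer upper bound

Write $\theta=\kappa_2^2$. Assumption 3.1 gives $\langle z_v,m_v\rangle\ge\theta s$. Define

$$r_v=\frac{\|m_v\|}{\sqrt s}\in[\theta,1],\qquad e_v=\frac{m_v}{\|m_v\|},\qquad g_v=\frac{e_v+(Pe)_v}2 .$$

Then $\langle z_v,e_v\rangle/\sqrt s\ge\theta/r_v$. Since $P$ is symmetric,

$$\mathbb E_v\langle z_v,(Pe)_v\rangle=\mathbb E_v\langle m_v,e_v\rangle=\sqrt s\,\mathbb E_vr_v .$$

Combining these gives

$$\mathbb E_v\frac{\langle z_v,g_v\rangle}{\sqrt s}\ge\frac12\,\mathbb E_v\Big(\frac\theta{r_v}+r_v\Big)\ge\sqrt\theta.\tag{7}$$

If $w\in\mathcal N[v]$, then $v\in\mathcal N[w]$, so condition 3 gives $\langle z_v,e_w\rangle\ge0$. At every node, therefore,

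$$\frac\theta2\le\frac{\langle z_v,g_v\rangle}{\sqrt s}\le\|g_v\|\le1,\qquad \|g_v\|_\infty\le\frac1{\theta\sqrt s}.\tag{8}$$

The cosine between $z_v$ and $g_v$ is thus positive and at least $\langle z_v,g_v\rangle/\sqrt s$. The function $\arccos$ is concave and decreasing on $[0,1]$. By Jensen's inequality and (7), the average angle is at most $\arccos\kappa_2$.

It remains to account for noise. With probability at least $1-2/d$, we have $\|\bar\xi_v\|_\infty\le\delta$. On this event,

$$|\operatorname{soft}_\delta(\bar x_{v,j})-m_{v,j}|\le\min(|m_{v,j}|,2\delta),\qquad\text{so}\qquad \|\operatorname{soft}_\delta(\bar x_v)-m_v\|^2\le2\delta s .$$

After normalization,

$$\mathbb E\|h_v-e_v\|\le\frac{2\sqrt{2\delta}}\theta+\frac4d=o(1).$$

The triangle inequality gives the same bound for $\mathbb E\|f(v)-g_v\|$. By (8), with probability $1-o(1)$ the direction of $f(v)$ is within $o(1)$ of that of $g_v$, and all its entries are $o(1)$. The noise is independent of $u$, so Lemma A.1 bounds the error by $\psi(\kappa_2^2)+o(1)$.

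This argument only needs $s,d\to\infty$, $\delta\to0$ and $\theta$ bounded away from zero. Since $\theta\ge\alpha\rho$, it also applies in the regime of Proposition 3.4(b).

### E.2 Instances with a constant mean

Let $k^*=\lfloor(K+1)/2\rfloor$. Call an integer $1\le k\le C+1$ *usable* if $k\le k^*$ or $C=K$.

For a usable $k$, take a block $U$ of size $(K+1)t/k$ and a $t$-element subset $S_0$. Apply Lemma C.1 with $c_j=k-\mathbf 1_{S_0}(j)$ on $U$. The first term defining $B$ is $(k-1)t$. If $k\le K-C$, the second is $Ct\ge(k-1)t$. Otherwise, the second minus the first equals

$$\frac tk\Big[k(C+1-k)-(K+1-k)(k-K+C)\Big]=\frac tk(K+1-2k)(K-C)\ge0 .$$

We obtain $K+1$ sets of size $t$ that cover each point of $U$ exactly $k$ times. Each of $S_1,\dots,S_C$ contains at least a fraction $(k-1)/C$ of $S_0$. We call this a block of level $k$. A block of level $K+1$ is always available too: let all the sets equal $U$.

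Now take disjoint blocks with $t=\lambda_ks$, where the $\lambda_k$ are nonnegative rational weights that sum to one. Unite corresponding sets across blocks. The overlap condition holds if

$$\sum_k\lambda_k\min(k-1,C)\ge\alpha C.\tag{9}$$

Apply the second part of Lemma C.2. Every node of the resulting graph has the same noiseless mean, equal to $k/(K+1)$ on the block of level $k$. Lemma C.3(b) gives

$$\liminf\mathcal E_\infty\ge\psi(R),\qquad R=\sum_k\frac{\lambda_kk}{K+1}.\tag{10}$$

### E.3 Completing the two cases

**(a)** The level $k=1+\lceil\alpha C\rceil$ is usable. Give it weight $\alpha C/(k-1)$, and give the remaining weight to level $1$. Then (9) is an equality and $R=\kappa_2^2$. Since $\mathcal E_\infty\le\mathcal E_L\le\mathcal E_2$, the bound (10) matches Section E.1.

**(b)** Here $\alpha C>k^*-1$. Hence $C\ge k^*\ge K/2$ and $2C+1-K\ge1$. Give weight

$$\lambda=\frac{(1-\alpha)C}{C+1-k^*}<1$$

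to level $k^*$, and the remaining weight to level $K+1$. Again (9) is an equality. Moreover,

$$1-R\ge\frac\lambda2\ge\frac{(1-\alpha)C}{2C+2-K}\ge\frac\nu2 .$$

The lower bound follows from $\psi(R)\ge\sqrt{1-R}/\pi$.

For the upper bound, take

$$\phi_k=\min\Big\{1,\frac{(k-K+C)_+}{2C+1-K}\Big\},\qquad\text{so that}\qquad 1-\phi_k\le\frac{C-\min(k-1,C)}{2C+1-K}.$$

For every profile, (2) gives

$$1-J(\phi;p,q)=\sum_k\big(p_k(1-\phi_k)^2+q_k\phi_k^2\big)\le\sum_k\big(p_k(1-\phi_k)+q_k\phi_k\big)\le2\nu .$$

Therefore $\psi(R_1)\le\frac12\sqrt{1-R_1}\le\sqrt{\nu/2}$. ∎

## F Directed Graphs: Proof of Theorem 3.3

The upper bound follows from Theorem 3.1. For the lower bound, we approximate the profile (6) at almost every node, while giving all nodes the same mean.

Choose a rational $a$ with

$$\frac{\alpha(K+1)}{C+1}\le a\le\frac{K+\alpha}{C+1}.\tag{11}$$

Take disjoint sets $U,W$ with $|U|=as$ and $|W|=(K+1)s-Z$, where $Z=(C+1)as$. Call an $s$-element set $S\subseteq U\cup W$ *admissible* if

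$$\alpha s\le|S\cap U|\le Z-K\alpha s .$$

By (11), admissible sets with $|S\cap U|=\alpha s$ exist.

**Claim.** For every admissible $S$, there are admissible $S_1,\dots,S_K$ such that $|S_i\cap S|\ge\alpha s$ for $i\le C$ and

$$\mathbf 1_S+\sum_i\mathbf 1_{S_i}=(C+1)\mathbf 1_U+\mathbf 1_W.\tag{12}$$

*Proof of the claim.* Let $b=|S\cap U|$, and choose $T\subseteq S\cap U$ of size $\alpha s$. Put $T$ into each of $S_1,\dots,S_C$. List each $j\in U\setminus T$ consecutively $C+1-\mathbf 1_S(j)$ times. The list has length $Z-b-C\alpha s\ge(K-C)\alpha s$.

Deal $\alpha s$ rounds of this list to $S_{C+1},\dots,S_K$. Then deal the rest cyclically to $S_1,\dots,S_K$. Any $K-C$ consecutive recipients are distinct. Since $K-C\ge C+1$, no set receives a coordinate twice.

Each set now has at least $\alpha s$ points. The sizes differ by at most one and sum to

$$Z-b=Ks-|W\setminus S|.$$

None therefore exceeds $s$, and we can complete them all to size $s$ by partitioning $W\setminus S$. This gives (12). Finally, the $K+1$ intersections with $U$ have sizes at least $\alpha s$ that sum to $Z$. Each size is thus at most $Z-K\alpha s$, which proves the claim.

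Create a node $(S,i)$ with support $S$ for every admissible $S$ and every $i\in\mathbb Z_{K+1}$. Its out-neighbors are $(S_l,i+l)$ for $1\le l\le K$. Next, choose a node with $|S\cap U|=\alpha s$. Add nodes with the same code and the same out-neighbors until they form a fraction $1-o(1)$ of the graph.

By (12), all nodes have the same noiseless mean, which is constant on $U$ and on $W$. Lemma C.3(b), applied to the added nodes, gives

$$\liminf\vec{\mathcal E}_\infty\ge\psi\Big(\frac{\alpha^2}a+\frac{(1-\alpha)^2}{K+1-(C+1)a}\Big).$$

The profile (6) corresponds to $a^*=\alpha\kappa_1^{-1}\sqrt{(K+1)/(C+1)}$. This value satisfies the first inequality in (11) because $\kappa_1^2\le(C+1)/(K+1)$. It satisfies the second because $q_1\ge0$ in (6). The endpoints in (11) are rational, so we may let $a\to a^*$ through rational values in that interval. The lower bound tends to $\psi(\kappa_1^2)$. ∎

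## G Other Aggregators: Proof of Proposition 3.4

Take a clique on $K+1$ nodes and split it into groups with sizes between $C+1$ and $2C+1$. Give each group its own $\lceil\alpha s\rceil$ shared coordinates. Complete each $0/1$ code with private coordinates. This is an instance.

Let $\bar y$ be the average label. By Lemma A.1, distinct nodes in one group satisfy

$$\mathbb E_u[y_vy_w]=\frac2\pi\arcsin\alpha+o(1)\le\alpha+o(1).$$

For nodes in different groups, this expectation is $o(1)$. Thus

$$\mathbb E_u\bar y^2\le\frac{1+2\alpha C}{K+1}+o(1)\le2\kappa_2^2+o(1).$$

In case (a), all closed neighborhoods coincide, so all nodes receive the same prediction.

In case (b), exchanging two nodes is an automorphism of the clique. The inputs rooted at those two nodes can therefore be represented as Gaussian vectors with covariance $\sigma^2I$ and means at distance at most $2\sqrt s$. By Pinsker's inequality, their total variation distance is at most $\sqrt s/\sigma=o(1)$.

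In both cases, for each $u$, the expected predictions at all nodes agree up to $o(1)$. The accuracy is consequently at most

$$\frac12+\frac12\mathbb E_u|\bar y|+o(1)\le\frac12+\frac{\kappa_2}{\sqrt2}+o(1).$$

By Section E.1, the encoder (3) has accuracy at least $\frac12+\frac1\pi\arcsin\kappa_2-o(1)\ge\frac12+\frac{\kappa_2}{\pi}-o(1)$ in both regimes. ∎
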